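\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage[vlined,linesnumbered,ruled]{algorithm2e}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\OPT}{\mathit{OPT}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Var}{\mathrm{Var}}

\title{Pareto Optimization of Monotone Chance-Constrained Submodular Functions: The Optimal Ratio in Linear Expected Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study evolutionary multi-objective algorithms for maximizing a monotone submodular function on $n$ elements under a chance constraint. Neumann and Neumann considered uniformly distributed weights with the same dispersion whose expectations are small compared to the constraint bound $C$. They showed that GSEMO finds a $(1/2-o(1))(1-1/e)$-approximation. Their runtime bound grows with the maximum population size $P_{\max}$ and with the ratio of $C$ to the smallest expected weight, and both can be exponential in $n$.

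We prove that the same algorithm, under the same assumptions, finds a $(1-o(1))(1-1/e)$-approximation in expected time $O(P_{\max}n\log n)$. We also prove that this bound cannot be replaced by a polynomial in $n$: on a linear objective function, GSEMO needs time $e^{\Omega(n/\log n)}$ to reach any constant ratio. Changing only the parent selection removes this obstacle. With a new soft window rule, the algorithm finds a $(1-o(1))(1-1/e)$-approximation after an expected number of $O(n)$ fitness evaluations from the empty set, and $O(n\log n)$ from any initial solution. The ratio is asymptotically optimal, both time bounds are tight for the algorithm, and the hidden constants are absolute. The result extends to different dispersions, to weakly correlated weights and, with a small overhead, to arbitrarily small violation probabilities.
\end{abstract}

\section{Introduction}

Evolutionary algorithms are often applied to problems whose objective can only be queried as a black box. Runtime analysis asks how many queries they need to reach a given solution quality. Submodular functions are a natural class for this question, since they include coverage and influence problems and their approximability is well understood. The standard evolutionary method for them is Pareto optimization, which treats the cost of a solution as a second objective and stores all trade-offs between cost and value found so far.

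In applications, the cost of an element is frequently unknown when the selection is made. A chance constraint then asks that the total cost exceed the budget with probability at most $\alpha$. The known guarantees for Pareto optimization in this setting have two weaknesses when the expected costs differ between elements. Their approximation ratio is half of the optimal one, and their runtime bounds are not polynomial. This paper removes both.

\subsection{Related Work}

\subsubsection{Chance-Constrained Optimization}

Let $C$ be the constraint bound, and let $a_{\min}$ and $a_{\max}$ be the smallest and largest expected weight. \citet{DDNNS20} analyzed greedy algorithms that check the chance constraint by tail inequalities. For uniformly distributed weights with the same dispersion and $C/a_{\max}=\omega(1)$, they obtained the ratio $(1/2-o(1))(1-1/e)$. The result that we improve is Theorem~5 of \citet{NN20}. It states that GSEMO reaches this ratio in expected time
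\[
O\bigl(P_{\max}\,n\,(C/a_{\min}+n+\log(a_{\max}/a_{\min}))\bigr),
\]
where $P_{\max}$ bounds the population size. Both papers obtain the ratio $(1-o(1))(1-1/e)$ for identically distributed weights.

\citet{YNN24} applied the sliding window selection of \citet{NW23} to the problem. For integer expected weights, they reduced the time to $O(n((C/a_{\min})\log n+P_{\max}))$ with the same ratio. Outside evolutionary computation, \citet{YDSQN23} treated equal expectations with different dispersions. \citet{CM19} treated normal distributions and, with a relaxed constraint, arbitrary distributions.

\subsubsection{Submodular Optimization Problems}

Under a cardinality constraint, no constant ratio above $1-1/e$ is attainable with polynomially many evaluations \citep{NW78}. This limit carries over to our problem, because identically distributed weights turn the chance constraint into a cardinality constraint. For cardinality constraints, the ratio $1-1/e-\varepsilon$ is attained with $O(n\log(1/\varepsilon))$ evaluations in expectation by stochastic greedy \citep{MBKVK15} and by a biased form of Pareto optimization \citep{Cra21}. Deterministically, $O(n/\varepsilon)$ evaluations suffice \citep{LFKK22}. For a general knapsack constraint, the ratio $1-1/e$ is due to \citet{Svi04} and is now known with $O(n^2)$ evaluations \citep{JCZYC26}. \citet{EN19} obtain $1-1/e-\varepsilon$ with $(1/\varepsilon)^{O(1/\varepsilon^4)}n\log n$ evaluations.

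For evolutionary algorithms with deterministic costs, \citet{QSYT17} proved the ratio $\frac12(1-1/e)$ with a runtime depending on $P_{\max}$, and \citet{BFQY20} reached it in polynomial time with a different algorithm. \citet{ZBP24} obtained the ratio $1/2$, with bounds of order at least $n$ times the largest size of a feasible set. \citet{LQ25} proved the ratio $1/2$ for Pareto optimization and $0.6174$ for an extension of it.

These knapsack results allow elements of any size. We keep the assumption $C/a_{\max}=\omega(1)$ of \citet{NN20}, under which it is folklore that greedy selection by gain per cost has ratio $1-1/e-o(1)$. The main question is therefore whether, and how fast, an evolutionary algorithm can reach this ratio.

\subsection{Our Contribution}

Table~\ref{tab} compares our results with the earlier ones. The main result is the last row. Soft-GSEMO has the fitness function, mutation operator and survival rule of GSEMO, and differs only in its choice of the parent. Its expected time depends neither on the population size, nor on the weights, nor on the accuracy reached. We are not aware of an earlier algorithm, evolutionary or not, that reaches the ratio $1-1/e-o(1)$ for unequal small weights with $O(n)$ evaluations, even if the weights are deterministic.

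\begin{table}[h]
\centering\small
\caption{Uniformly distributed weights with the same dispersion and $C/a_{\max}=\omega(1)$. Ratios are given up to a factor $1-o(1)$.}
\label{tab}
\begin{tabular}{lllll}
\toprule
Source & Algorithm & Start & Ratio & Time\\
\midrule
\citet{NN20} & GSEMO & random & $\frac12(1-\frac1e)$ & $O(P_{\max}n(\frac{C}{a_{\min}}+n+\log\frac{a_{\max}}{a_{\min}}))$\\
\citet{YNN24} & SW-GSEMO & $\emptyset$ & $\frac12(1-\frac1e)$ & $O(n(\frac{C}{a_{\min}}\log n+P_{\max}))$\\
\midrule
Theorem~\ref{thm:main}(a) & GSEMO & any & $1-\frac1e$ & $O(P_{\max}n\log n)$\\
Theorem~\ref{thm:lower} & GSEMO & random, $\emptyset$ & any constant & $e^{\Omega(n/\log n)}$\\
Theorem~\ref{thm:main}(b) & Soft-GSEMO & any & $1-\frac1e$ & $O(n\log n)$\\
Theorem~\ref{thm:main}(b) & Soft-GSEMO & $\emptyset$ & $1-\frac1e$ & $O(n)$\\
\bottomrule
\end{tabular}
\end{table}

The earlier analyses wait for the single mutation that imitates a greedy step, and they wait for it up to $C/a_{\min}$ times. We give each solution a score, namely its value discounted by its closeness to a moving cost limit. If the best-scoring solution is close to the limit, then moving the limit raises its score quickly. If it is far from the limit, then adding elements of an optimal solution raises its score quickly. Lemma~\ref{lem:step} shows that the two effects together always match the greedy rate, up to a lower-order term.

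Several ingredients come from earlier work. A cost limit that moves with time is used by \citet{Cra21} and \citet{NW23}. Crediting every element of an optimal solution, rather than only the greedy choice, is Crawford's idea for cardinality constraints. \citet{BFQY20} rank solutions by their value times a function of their cost. The effect of our score resembles the adaptive prices used in online allocation \citep{DJSW11}.

Section~\ref{sec:prelim} defines the problem and the algorithms. Section~\ref{sec:linear} contains the core analysis for a general linear cost. Section~\ref{sec:same} applies it to weights with the same dispersion and proves the lower bound for GSEMO. Section~\ref{sec:general} treats other distributions, including the different dispersions and the correlations that \citet{NN20} proposed for future work.

\section{Preliminaries}
\label{sec:prelim}

Let $V$ be a set of $n$ elements and let $f\colon 2^V\to\mathbb R_{\ge0}$ be monotone and submodular. That is, $f(X\cup\{v\})-f(X)\ge f(Y\cup\{v\})-f(Y)\ge0$ for all $X\subseteq Y$ and $v\notin Y$. Each element has a random weight $w(v)$ with expectation $a(v)>0$. We write $W(X)=\sum_{v\in X}w(v)$ and $a(X)=\sum_{v\in X}a(v)$. Given $C>0$ and $0<\alpha<1/2$, a set $X$ is \emph{feasible} if
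\[
\Pr[W(X)>C]\le\alpha .
\]
Let $\OPT$ maximize $f$ among all feasible sets. A \emph{$\rho$-approximation} is a feasible set $X$ with $f(X)\ge\rho f(\OPT)$. Throughout, $r=a_{\max}/C$ and $x^+=\max\{x,0\}$.

\subsection{Chance Constraint Evaluation}
\label{sec:test}

The algorithms do not compute the violation probability. They apply a test that only feasible sets can pass. Our guarantees nevertheless refer to the true optimum $\OPT$, which may fail the test.

In the setting of \citet{NN20}, the weights are independent and $w(v)$ is uniform on $[a(v)-\delta,a(v)+\delta]$, where $\delta\le a_{\min}$ is the common \emph{dispersion}. A set $X$ \emph{passes} if $a(X)+\delta|X|\le C$, or else if $a(X)<C$ and $U(X)\le\alpha$. Here $U$ is one of the following upper bounds on $\Pr[W(X)>C]$, which come from the one-sided Chebyshev inequality and the Chernoff bound:
\[
U_{\mathrm{Cheb}}(X)=\frac{\delta^2|X|}{\delta^2|X|+3(C-a(X))^2},\qquad
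U_{\mathrm{Cher}}(X)=\Bigl(\frac{e^{x}}{(1+x)^{1+x}}\Bigr)^{|X|/2}\ \text{ with }\ x=\frac{C-a(X)}{\delta|X|}.
\]

\subsection{Multi-Objective Formulation}

Let $g_2(X)=f(X)$ if $X$ passes, and $g_2(X)=-1$ otherwise. Let $c(X)=\sum_{v\in X}c(v)$ be a linear cost with all $c(v)>0$. We minimize $c$ and maximize $g_2$. The choice $c=a$ gives the fitness function $\hat g$ of \citet{NN20}. We write $Y\succeq X$ if $c(Y)\le c(X)$ and $g_2(Y)\ge g_2(X)$, and $Y\succ X$ if in addition one inequality is strict.

A number $B>0$ is a \emph{safe budget} if every $X$ with $c(X)\le B$ passes. For a safe budget we set
\[
\eta=\max\Bigl\{\frac{\max_v c(v)}{B},\ \frac1n\Bigr\},\qquad F_B=\max\{f(X)\mid c(X)\le B\}.
\]

\subsection{Global SEMO and Soft Window Selection}

Algorithm~\ref{alg} shows both algorithms. GSEMO \citep{Gie03} selects the parent uniformly at random. For Soft-GSEMO, fix a safe budget $B$ and define the \emph{score} of $X$ at window position $b\le1$ by
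\begin{equation}\label{eq:score}
s_b(X)=g_2(X)\cdot h\bigl(b-c(X)/B\bigr),\qquad h(z)=\frac{z^+}{z^++\eta}.
\end{equation}
The second factor vanishes unless $c(X)<B$, so we may replace $g_2$ by $f$ in \eqref{eq:score}. The \emph{leader at position $b$} is the member of the population with the highest score, where ties are broken in favor of lower cost. For $b\le0$ all scores are zero, and the leader is the cheapest member.

\begin{algorithm}[h]
$P\leftarrow\{X_0\}$\;
\For{$t=0,1,2,\ldots$}{
\emph{GSEMO:} let $X$ be a uniformly random member of $P$\;
\emph{Soft-GSEMO:} let $X$ be the leader of $P$ at position $\frac{t\bmod 12n}{6n}-1$\;
obtain $Y$ from $X$ by flipping the membership of each element independently with probability $1/n$\;
\If{no $Z\in P$ satisfies $Z\succ Y$}{$P\leftarrow(P\setminus\{Z\in P\mid Y\succeq Z\})\cup\{Y\}$\;}
}
\caption{GSEMO and Soft-GSEMO with initial solution $X_0$}\label{alg}
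\end{algorithm}

As usual, time is the number of iterations until a solution of the required quality is first created. Each iteration evaluates $f$ once. Finding the leader takes one scan of the stored objective values of at most $t+1$ members.

We use the following \emph{persistence} property repeatedly. Once a solution $Y$ has been created, every later population contains some $Y'\succeq Y$. This holds because $\succeq$ is transitive. Such a $Y'$ satisfies $s_b(Y')\ge s_b(Y)$ for all $b\le1$.

\section{Runtime Analysis for Linear Costs with a Safe Budget}
\label{sec:linear}

In this section, the test, the cost $c$ and the safe budget $B$ are arbitrary, subject to $\eta\le1/25$. We call $X$ \emph{good} if it passes and
\[
f(X)\ge(1-271\sqrt\eta)(1-1/e)F_B .
\]
We have not optimized the constants. The first lemma relates good solutions to $\OPT$.

\begin{lemma}\label{lem:budget}
If $B'\ge\max\{B,c(\OPT)\}$, then every good solution is a $(1-272\sqrt\eta)\frac{B}{B'}(1-1/e)$-approximation.
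\end{lemma}

\begin{proof}
It suffices to show $F_B\ge(1-\eta)\frac{B}{B'}f(\OPT)$. This is clear if $c(\OPT)\le B$. Otherwise, insert the elements of $\OPT$ in some fixed order, and let $\mu(v)$ be the marginal gain of $v$ when it is inserted. By submodularity, $f(S)\ge f(\emptyset)+\sum_{v\in S}\mu(v)$ for all $S\subseteq\OPT$, with equality for $S=\OPT$.

Now sort $\OPT$ by decreasing $\mu(v)/c(v)$ and let $S$ be the longest prefix of cost at most $B$. Then $c(S)\ge(1-\eta)B$. Hence $S$ carries at least a fraction $(1-\eta)B/B'$ of $\sum_{v\in\OPT}\mu(v)$.
\end{proof}

For the next two lemmas, assume $F_B>0$ and scale $c$ and $f$ so that $B=F_B=1$. This changes neither algorithm. Fix a set $O$ with $c(O)\le1$ and $f(O)=1$, and let $\gamma=\max_v f(\{v\})$. Every marginal gain is at most $\gamma$, and $1/n\le\gamma\le1$ by subadditivity.

The next lemma bounds the combined progress from moving the window and from adding one element of $O$.

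\begin{lemma}\label{lem:step}
Let $0<\Delta\le\eta$ and $b+\Delta\le1$. Let $X$ have score $L=s_b(X)$ with $\gamma/2\le L\le2/3$. Define
\[
\lambda=\min\Bigl\{1,\frac{s_{b+\Delta}(X)-L}{\Delta}\Bigr\},\qquad
\xi_o=\bigl(s_b(X\cup\{o\})-L\bigr)^+,\qquad
D=\lambda+\sum_{o\in O}\xi_o .
\]
Then $D\,\bigl(1+30\sqrt{\eta/L}\bigr)\ge1-L$.
\end{lemma}

\begin{proof}
We may assume $D<1$. Write
\[
\varphi=f(X),\qquad z=b-c(X),\qquad u=z+\eta,\qquad q=\eta/u,\qquad H=h(z)=1-q .
\]
Since $L>0$, we have $z>0$ and therefore $\varphi\le1$. Moreover, $L=\varphi H$ and
\[
\lambda=\frac{\varphi\eta}{u(u+\Delta)} .
\]

Let $d_o=f(X\cup\{o\})-f(X)$. We first show that every $o\in O$ satisfies
\begin{equation}\label{eq:item}
\xi_o+\lambda c(o)\ \ge\ d_o\,\frac{(z-c(o))^+}{u+\Delta}.
\end{equation}
If $o\in X$ or $c(o)\ge z$, the right-hand side is zero. Otherwise,
\[
s_b(X\cup\{o\})-L=d_o\,\frac{z-c(o)}{u-c(o)}-\frac{\varphi\eta\,c(o)}{u\,(u-c(o))}.
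\]
The positive part of a number is at least that number times any factor in $[0,1]$. The factor $(u-c(o))/(u+\Delta)$ gives \eqref{eq:item}.

By monotonicity and submodularity, $\sum_{o\in O}d_o\ge1-\varphi$. Choose $d'_o\in[0,d_o]$ with $\sum_o d'_o=1-\varphi$. The sum $\sum_o d'_o\,c(o)$ is at most $\eta$, because $c(o)\le\eta$. It is also at most $\gamma\,c(O)\le2L$. Summing \eqref{eq:item} over $O$ and using $c(O)\le1$ gives
\[
(u+\Delta)D\ge(1-\varphi)z-\min\{\eta,2L\}.
\]
Dividing by $u$ and using $\Delta\le\eta$, we get
\begin{equation}\label{eq:sum}
(1+q)D\ \ge\ (1-\varphi)H-q\min\{1,2L/\eta\}.
\end{equation}
Since $(1-\varphi)H=1-q-L$ and $D<1$, this implies
\begin{equation}\label{eq:gap}
1-L\le D+3q .
\end{equation}

It remains to bound $q$. From $u+\Delta\le2u$ we get $D\ge\lambda\ge\varphi q^2/(2\eta)$, and hence
\begin{equation}\label{eq:q}
\varphi q^2\le2\eta D\qquad\text{and}\qquad Lq^2\le2\eta DH .
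\end{equation}
We claim that $H\le50D$. This is clear if $D\ge1/30$. Otherwise, \eqref{eq:gap} and $L\le2/3$ give $q\ge1/10$. Then \eqref{eq:q} gives $\varphi\le200\eta D\le8D$ and $2Lq/\eta\le4DH/q\le40D$. By \eqref{eq:sum},
\[
H\le(1+q)D+\varphi H+2Lq/\eta\le2D+8D+40D=50D .
\]
Substituting the claim into \eqref{eq:q} yields $q\le10D\sqrt{\eta/L}$. The lemma now follows from \eqref{eq:gap}.
\end{proof}

Let $1/p$ be a positive integer, and set $T=6n/p$ and $\Delta=1/T$. A \emph{$p$-sweep} is a block of $T$ consecutive iterations, numbered $j=0,\dots,T-1$, with the following property: given any history, the parent in iteration $j$ is the leader at position $j\Delta$ with probability at least $p$.

In Soft-GSEMO, the second half of each period of $12n$ iterations is a $1$-sweep. In GSEMO, let the integer $P_{\max}$ be an upper bound on the population size that holds in every run. Then every block of $6nP_{\max}$ iterations is a $(1/P_{\max})$-sweep. In this case the window exists only in the analysis.

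\begin{lemma}\label{lem:sweep}
Suppose that, at the start of a $p$-sweep, the population contains a solution $Y$ with $c(Y)\le2\eta$ and $g_2(Y)\ge\gamma$. Then, with probability at least $1/7$, it contains a good solution at the end of the sweep.
\end{lemma}

\begin{proof}
For $0\le j\le T$, let $L_j$ be the highest score at position $j\Delta$ in the population after $j$ iterations of the sweep. We have $L_j<1$, and $L_j$ is non-decreasing by persistence. Note that $\Delta\le1/(6n)\le\eta$. Let $j_0=\lceil3\eta/\Delta\rceil$, so that $3\eta\le j_0\Delta\le4\eta$. Persistence of $Y$ gives $L_{j_0}\ge\gamma h(\eta)=\gamma/2$.

We measure progress by the increasing function
\[
\Phi(x)=-\ln(1-x)+270\sqrt{\eta x},\qquad 0\le x<1,
\]
and set $J=6\Phi(\gamma/2)$.

Consider an iteration $j\ge j_0$ with $L:=L_j\le2/3$, and condition on the history. Let $X$ be the leader at $b=j\Delta$, and take $\lambda$, $\xi_o$ and $D$ from Lemma~\ref{lem:step}. Whatever the offspring is, persistence of $X$ gives
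\begin{equation}\label{eq:always}
L_{j+1}\ge L+\lambda\Delta .
\end{equation}
Suppose $\xi_o>0$. Then $o\notin X$ and $c(X\cup\{o\})<b$. The function $h$ is increasing and concave on $[0,\infty)$, and $f(X\cup\{o\})\ge f(X)$. So moving the window from $b$ to $b+\Delta$ raises the score of $X\cup\{o\}$ at least as much as that of $X$. If the offspring is $X\cup\{o\}$, we therefore have
\begin{equation}\label{eq:hit}
L_{j+1}\ge L+\lambda\Delta+\xi_o .
\end{equation}
These events are disjoint for different $o$. Each has probability at least $\frac pn(1-\frac1n)^{n-1}\ge\frac{p}{en}\ge2\Delta$.

We have $\lambda\Delta\le1/(6n)\le L$ and $\xi_o\le\gamma\le2L$. For $0\le x\le3L$ with $L+x<1$, the inequality $\sqrt{L+x}-\sqrt L\ge x/(3\sqrt L)$ gives
\[
\Phi(L+x)-\Phi(L)\ge\kappa x,\qquad\text{where }\ \kappa=\frac1{1-L}+90\sqrt{\eta/L}.
\]
Lemma~\ref{lem:step} and $1-L\ge1/3$ imply $\kappa D\ge1$. From $L\ge\gamma/2$ we also get
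\[
\kappa\xi_o\le3\gamma+90\sqrt{2\eta\gamma}\le J .
\]
Using \eqref{eq:always}, \eqref{eq:hit} and $1-e^{-x}\ge x/2$ for $x\in[0,1]$, we obtain
\[
\E\Bigl[e^{-(\Phi(L_{j+1})-\Phi(L_j))/J}\Bigr]
\le e^{-\kappa\lambda\Delta/J}\Bigl(1-\sum_{o\in O}2\Delta\cdot\frac{\kappa\xi_o}{2J}\Bigr)
\le e^{-\kappa D\Delta/J}\le e^{-\Delta/J}.
\]

Consequently, the process
\[
M_j=\exp\Bigl(\frac{(j-j_0)\Delta-\Phi(L_j)}{J}\Bigr),\qquad j\ge j_0,
\]
stopped when $L_j>2/3$ or $j=T$, is a supermartingale. Its initial value is at most $e^{-1/6}<6/7$. By Markov's inequality, its final value is below $1$ with probability at least $1/7$.

In that event, either $L_T>2/3>1-1/e$ or $\Phi(L_T)>1-4\eta$. In the second case,
\[
-\ln(1-L_T)>1-4\eta-270\sqrt\eta\ge1-271\sqrt\eta .
\]
Since $1-e^{-x}\ge x(1-1/e)$ on $[0,1]$ and $L_T>0$, both cases give $L_T\ge(1-271\sqrt\eta)(1-1/e)$. The leader at position $1$ has positive score $L_T$, so it passes and has value at least $L_T$. Thus it is good.
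\end{proof}

\begin{theorem}\label{thm:linear}
Let $B$ be a safe budget with $\eta\le1/25$, and let $X_0$ be any initial solution. The expected time until a good solution is created is $O(P_{\max}\,n\log(2+|X_0|))$ for GSEMO and $O(n\log(2+|X_0|))$ for Soft-GSEMO. The hidden constants are absolute.
\end{theorem}

\begin{proof}
Scale so that $B=1$. Let $p=1/P_{\max}$ for GSEMO and $p=1$ for Soft-GSEMO. In GSEMO we call every iteration \emph{basic}. In Soft-GSEMO the basic iterations are those in the first half of each period. A basic iteration selects the cheapest member with probability at least $p$.

By persistence, the minimum cost in the population never increases. In a basic iteration, each element of the cheapest member is removed, with no other change, with probability at least $p/(en)$. The expected minimum cost therefore shrinks by a factor of at most $1-p/(en)$, as in multiplicative drift analysis \citep{DJW12}. It is initially at most $\eta|X_0|$. After $i$ basic iterations it thus exceeds $\eta$ with probability at most $|X_0|e^{-ip/(en)}$. Summing these tail bounds, the minimum cost is at most $\eta$ after expected time $O((n/p)\log(2+|X_0|))$. The cheapest member then passes, which settles the case $F_B=0$. From now on, scale so that $F_B=1$.

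Let $v^*$ satisfy $f(\{v^*\})=\gamma$. Unless the cheapest member already contains $v^*$, a basic iteration adds exactly $v^*$ to it with probability at least $p/(en)$. After further expected time $O(n/p)$, the hypothesis of Lemma~\ref{lem:sweep} holds, and by persistence it holds forever.

Each later sweep then succeeds with probability at least $1/7$, regardless of the earlier ones. This adds expected time $O(n/p)$.
\end{proof}

\section{Runtime Analysis for Uniformly Distributed Weights with the Same Dispersion}
\label{sec:same}

We return to the setting of Section~\ref{sec:test} and the fitness function $\hat g$, so that $c=a$.

\subsection{Obtaining the optimal approximation ratio}

Let $\sigma=\sqrt{r/(3\alpha)}$ if the test uses $U_{\mathrm{Cheb}}$, and $\sigma=\sqrt{6r\ln(1/\alpha)}$ if it uses $U_{\mathrm{Cher}}$. Soft-GSEMO is run with $B=(1-\sigma)C$. It needs no information about $f$ beyond its evaluations.

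\begin{theorem}\label{thm:main}
Consider a monotone submodular function under a chance constraint with uniformly distributed weights of the same dispersion. Let $\alpha$ be constant and $C/a_{\max}=\omega(1)$. With the fitness function $\hat g$ and either tail bound, a $(1-o(1))(1-1/e)$-approximation is obtained
\begin{itemize}
\item[(a)] by GSEMO in expected time $O(P_{\max}n\log n)$ from any initial solution, and $O(P_{\max}n)$ from the empty set;
\item[(b)] by Soft-GSEMO in expected time $O(n\log n)$ from any initial solution, and $O(n)$ from the empty set.
\end{itemize}
More precisely, whenever $\sigma<1$ and $\eta\le1/25$, these time bounds hold for the ratio $(1-\sigma)(1-272\sqrt\eta)(1-1/e)$, whether or not $\alpha$ is constant.
\end{theorem}

\begin{proof}
We first check that $B$ is safe. Let $a(X)\le B$, so that $C-a(X)\ge\sigma C>0$. Since $\delta\le a_{\min}$,
\[
\delta^2|X|\le\delta\,a(X)\le rC^2 .
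\]
If $a(X)+\delta|X|\le C$, then $X$ passes. Otherwise $x=(C-a(X))/(\delta|X|)$ lies in $(0,1)$, where $e^x/(1+x)^{1+x}\le e^{-x^2/3}$. With the respective values of $\sigma$, we get
\[
U_{\mathrm{Cheb}}(X)\le\frac{r}{3\sigma^2}=\alpha,\qquad
U_{\mathrm{Cher}}(X)\le\exp\Bigl(-\frac{(C-a(X))^2}{6\delta^2|X|}\Bigr)\le e^{-\sigma^2/(6r)}=\alpha .
\]

Next, $W(\OPT)$ is symmetric about its mean and $\alpha<1/2$, so $a(\OPT)\le C$. The precise statement follows from Theorem~\ref{thm:linear} and from Lemma~\ref{lem:budget} with $B'=C$. If $\alpha$ is constant and $r=o(1)$, then $\sigma=o(1)$ and $\eta=\max\{r/(1-\sigma),1/n\}=o(1)$.
\end{proof}

Unlike the theorem of \citet{NN20}, this result requires neither $a_{\min}=\Omega(1)$ nor a constant $\delta$.

\subsection{Example where population growth prevents progress}

Large populations have long been recognized as a weakness of the upper bounds for GSEMO \citep{BFQY20,NW23}. We now show that they do prevent the algorithm from finding a good approximation.

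The instance $I$ has $n=2m$ elements. There are $m$ \emph{light} elements with expected weights $1+2^{-i}$, $1\le i\le m$, and $m$ \emph{heavy} elements with expected weight $8m$. Let $\delta=1$, $K=\lceil\ln n\rceil$ and $C=8m(K+1/2)$. The value $f(X)$ is the total expected weight of the light elements in $X$. So $f$ is linear, $f(\OPT)\ge m$, and $I$ satisfies all assumptions of Theorem~5 of \citet{NN20}.

Let $k(X)$ and $\ell(X)$ be the numbers of heavy and light elements in $X$. The following facts are immediate.
\begin{itemize}
\item[(F1)] $X$ passes if and only if $k(X)\le K$, and it is infeasible otherwise. Indeed, $k(X)\le K$ gives $a(X)+|X|\le8mK+3m+1\le C$, while $k(X)>K$ gives $a(X)>C$.
\item[(F2)] If $k(X)<k(Y)$, then $a(X)<a(Y)$.
\item[(F3)] We have $\ell(X)=\lfloor f(X)\rfloor$, and different sets of light elements have different values. Hence two passing solutions with the same $k$ and different light parts are incomparable.
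\end{itemize}

\begin{lemma}\label{lem:init}
Run either algorithm on $I$ from a uniformly random solution. With probability $1-o(1)$, the first passing solution appears after more than $t_0=\lfloor\frac12n\ln n\rfloor$ iterations and has at most $n^{5/6}$ light elements.
\end{lemma}

\begin{proof}
Up to and including the creation of the first passing solution, the population has one member. This member is replaced exactly when the offspring has no larger expected weight. Continue this single-solution process forever, and let $k_t$ and $\ell_t$ be its counts after $t$ steps. By (F2), $k_t$ is non-increasing.

Independently for each heavy element, with probability $\frac12(1-1/n)^{t_0}=\Theta(n^{-1/2})$ it is present initially and is not flipped in the first $t_0$ mutations. By the Chernoff bound, $k_{t_0}>K$ with probability $1-o(1)$.

Let $\beta=1-1/(en)$. Considering the removal of single heavy elements gives $\E[k_t]\le m\beta^t$. By (F2) and (F3), $\ell_t$ can increase only in a step that flips a present heavy element. Such a step has probability at most $k_t/n$. The light elements are flipped independently of this event, and $1/2$ of them are flipped in expectation. Hence
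\[
\E[(\ell_{t+1}-\ell_t)^+]\le\beta^t/4 .
\]
Taking the removal of single light elements into account, we get $\E[\ell_{t+1}]\le\beta\,\E[\ell_t]+\beta^t/4$. Thus $\E[\ell_t]\le m\beta^t+t\beta^{t-1}/4$, and
\[
\E\Bigl[\sup_{t\ge t_0}\ell_t\Bigr]\le\E[\ell_{t_0}]+\sum_{t\ge t_0}\beta^t/4=O\bigl(n^{1-1/(2e)}\log n\bigr)=o(n^{5/6}).
\]
Markov's inequality completes the proof.
\end{proof}

The next proof compares the depth of the ancestry with the size of the population, in the spirit of the family trees of \citet{Wit06}. It uses Ville's inequality: a non-negative supermartingale ever exceeds $n$ times its initial value with probability at most $1/n$.

\begin{theorem}\label{thm:lower}
Let $n^{-1/7}\le\rho\le1/4$. Run GSEMO with $\hat g$ on $I$, starting from a uniformly random solution or from the empty set. With probability $1-o(1)$, it needs time $e^{\Omega(\rho n/\log n)}$ to obtain a $\rho$-approximation.
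\end{theorem}

\begin{proof}
Count time from the first passing solution, and let $P_t$ be the population at time $t$. By Lemma~\ref{lem:init}, we may assume that $P_0$ consists of one solution with at most $n^{5/6}$ light elements. By (F1) and (F2), all later members pass.

Let $T^*$ be the first time at which some member has more than $\rho m-1$ light elements. By persistence and (F3), no $\rho$-approximation is created earlier. We bound the quantity
\[
\tau_t=\sum_{i<t}\frac1{|P_i|}
\]
at time $T^*$ from below and from above.

For the lower bound, let $Z_t=\sum_{X\in P_t}2^{\ell(X)}$. An offspring $Y$ of $X$ satisfies
\[
\E[2^{\ell(Y)}]\le(1+1/n)^m\,2^{\ell(X)}\le2\cdot2^{\ell(X)} .
\]
So the conditional expectation of $Z_{t+1}$ is at most $(1+2/|P_t|)Z_t$, and $Z_te^{-2\tau_t}$ is a supermartingale. With probability at least $1-1/n$, we have $Z_t\le n\,2^{n^{5/6}}e^{2\tau_t}$ for all $t$. If $T^*$ is finite, then $Z_{T^*}\ge2^{\rho m-1}$. Since $\rho n\ge n^{6/7}$, it follows that
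\begin{equation}\label{eq:taulow}
\tau_{T^*}=\Omega(\rho n).
\end{equation}

For the upper bound, note that $\min_{X\in P_t}k(X)$ is non-increasing by (F2). For $0\le j\le K$, let \emph{stage $j$} consist of the times $t<T^*$ at which this minimum equals $j$. Consider a non-empty stage $j$, and let $t_j$ be its first time. Let $\mathcal N_t$ be the set of light parts of all solutions with $k=j$ in $P_{t_j},\dots,P_t$, and let $N_t=|\mathcal N_t|$. Then $N_t$ is non-decreasing and $1\le N_t\le t+1$. By (F2) and (F3), as long as the stage lasts, every set in $\mathcal N_t$ is the light part of a current member with $k=j$.

View $\mathcal N_t$ as a subset of the $m$-dimensional hypercube. During the stage, its sets have at most $m/4$ elements. Counting each edge at its larger endpoint shows that at most $N_tm/4$ edges lie inside $\mathcal N_t$. So at least $N_tm/2$ edges leave it. Each of these edges describes a choice of parent and a one-bit mutation, which occurs with probability at least $1/(en|P_t|)$. The resulting offspring is accepted by (F2) and (F3). Hence $N_t$ increases with probability at least $N_t/(4e|P_t|)$, and conditionally on the history,
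\[
\E\Bigl[\frac1{N_{t+1}}\Bigr]
\le\frac1{N_t}-\frac{N_t}{4e|P_t|}\cdot\frac1{N_t(N_t+1)}
\le\frac1{N_t}\Bigl(1-\frac1{8e|P_t|}\Bigr)
\le\frac{e^{-1/(22|P_t|)}}{N_t}.
\]
Therefore $e^{(\tau_t-\tau_{t_j})/22}/N_t$, stopped at the first time after the stage, is a supermartingale with initial value at most $1$. With probability at least $1-1/n$, we have $\tau_t-\tau_{t_j}\le22\ln(n(t+1))$ up to and including that time.

Take a union bound over the at most $K+1$ stages. With probability $1-o(1)$, either $T^*$ is infinite or
\[
\tau_{T^*}\le22(K+1)\ln\bigl(n(T^*+1)\bigr).
\]
Together with \eqref{eq:taulow}, this gives $\ln T^*=\Omega(\rho n/\log n)$.
\end{proof}

Both bounds in Theorem~\ref{thm:main}(b) are tight. From a random solution, Lemma~\ref{lem:init} gives the lower bound $\Omega(n\log n)$. From the empty set, consider $f(X)=|X\cap\{v\}|$ for a fixed element $v$. Whatever the parent selection, it takes $n$ iterations in expectation until $v$ is flipped for the first time.

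\section{Runtime Analysis for General Weight Distributions}
\label{sec:general}

Theorem~\ref{thm:linear} depends on the weights only through the cost and the safe budget. We use this to go beyond a common dispersion.

\subsection{Different dispersions and correlated weights}

Let the weights have any joint distribution for which there is a known $\nu\in(0,1]$ with
\begin{equation}\label{eq:var}
\Var[W(X)]\le\nu C\cdot a(X)\qquad\text{for all }X\subseteq V .
\end{equation}
For example, $w(v)\in[0,2a(v)]$ implies $\Var[w(v)]\le a(v)^2$. If in addition each weight is correlated with at most $d$ others, then \eqref{eq:var} holds with $\nu=(d+1)r$. Independent uniform weights with individual dispersions $\delta(v)\le a(v)$ are covered by $d=0$.

A set now passes if $a(X)<C$ and
\[
\frac{\Var[W(X)]}{\Var[W(X)]+(C-a(X))^2}\le\alpha .
\]
By the one-sided Chebyshev inequality, passing sets are feasible.

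\begin{theorem}\label{thm:var}
Assume \eqref{eq:var} with $\nu/\alpha=o(1)$, and let $C/a_{\max}=\omega(1)$. With $c=a$ and $B=(1-\sqrt{\nu/\alpha})C$, both algorithms obtain a $(1-o(1))(1-1/e)$-approximation within the expected times stated in Theorem~\ref{thm:main}.
\end{theorem}

\begin{proof}
If $a(X)\le B$, then $\Var[W(X)]\le\nu C^2\le\alpha(C-a(X))^2$. So $B$ is safe.

The mean of $W(\OPT)$ exceeds $C$ by at most one standard deviation. Otherwise, the one-sided Chebyshev inequality would give $\Pr[W(\OPT)\le C]<1/2$, contradicting feasibility. With $x^2=a(\OPT)/C$ and $x\ge0$, this yields $x^2\le1+\sqrt\nu\,x$. Hence $x\le1+\sqrt\nu$, and
\begin{equation}\label{eq:optmean}
a(\OPT)\le(1+\sqrt\nu+\nu)C\le(1+2\sqrt\nu)C .
\end{equation}
Now apply Theorem~\ref{thm:linear}, and Lemma~\ref{lem:budget} with $B'=(1+2\sqrt\nu)C$.
\end{proof}

\subsection{Arbitrarily small violation probabilities}

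If $\alpha$ is exponentially small in $C/a_{\max}$, the safety margin can be a constant fraction of $C$. The expected weight then no longer describes the constraint accurately. We replace it by the exponential-moment cost, which is known from effective bandwidths \citep{KRT00} and from the Bernstein approximation of chance constraints \citep{NS06}.

Assume that the weights are independent and that $w(v)\in[0,2a(v)]$. For a \emph{reserve} $y>0$, let
\[
c_y(v)=\frac1\theta\ln\E\bigl[e^{\theta w(v)}\bigr]\qquad\text{with }\ \theta=\frac{\ln(1/\alpha)}{y},
\]
and let $c_0(v)$ be the essential supremum of $w(v)$. We assume that these numbers are available. For uniform weights they have a closed form.

By Jensen's inequality, $c_y(v)$ is non-increasing in $y$ and lies in $[a(v),2a(v)]$. Every $X$ with $c_y(X)\le C-y$ is feasible. This is clear for $y=0$. For $y>0$, Markov's inequality gives $\Pr[W(X)>C]\le e^{\theta(c_y(X)-C)}\le\alpha$. The next lemma is an approximate converse, proved by Cram\'er's change of measure.

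\begin{lemma}\label{lem:tilt}
Let $r\le1/16$ and $R=4\sqrt r\,C$. For every $\alpha\in(0,1/2)$ there is a $y\in[0,C/2+3R]$ with $c_y(\OPT)\le C-y+3R$.
\end{lemma}

\begin{proof}
Let $W=W(\OPT)$. By independence, its essential supremum is $c_0(\OPT)$. If this is at most $C+R$, take $y=0$. Otherwise $a(\OPT)\ge c_0(\OPT)/2>C/2$. Also $a(\OPT)\le C+R/2$, by the derivation of \eqref{eq:optmean} with $\nu=r$.

Let $\Lambda(t)=\ln\E[e^{tW}]$. The derivative $\Lambda'$ increases continuously from $a(\OPT)$ at $t=0$ towards $c_0(\OPT)$. So there is a $\theta>0$ with $\Lambda'(\theta)=C+R$.

Let $\Pr_t$ be the probability measure with density $e^{tW-\Lambda(t)}$. Under $\Pr_t$, the sum $W$ has mean $\Lambda'(t)$ and variance $\Lambda''(t)$, and the weights are still independent and lie in $[0,2a_{\max}]$. For $0\le t\le\theta$, we therefore have
\[
\Lambda''(t)\le2a_{\max}\Lambda'(t)\le2rC(C+R)\le R^2/4 .
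\]
Since $\Lambda'(\theta)-\Lambda'(0)\ge R/2$, it follows that $\theta\ge2/R$. Chebyshev's inequality gives $\Pr_\theta[C<W<C+2R]\ge3/4$, and hence
\[
\alpha\ge\Pr[W>C]\ge\tfrac34\,e^{\Lambda(\theta)-\theta(C+2R)} .
\]
Set $y=\ln(1/\alpha)/\theta$. Taking logarithms and dividing by $\theta$ gives
\[
c_y(\OPT)+y\le C+2R+\ln(4/3)/\theta\le C+3R .
\]
Finally, $c_y(\OPT)\ge a(\OPT)>C/2$ gives $y\le C/2+3R$.
\end{proof}

Given $\varepsilon\in(0,1)$, we start one copy of Soft-GSEMO from the empty set for each multiple $y$ of $\varepsilon C$ in $[0,3C/4]$. This copy uses the cost $c_y$, the budget $B=C-y$ and the test $c_y(X)\le C-y$. The copies take turns, one iteration at a time.

\begin{theorem}\label{thm:alpha}
Let the weights be independent with $w(v)\in[0,2a(v)]$, and let $\alpha\in(0,1/2)$ be arbitrary. The interleaved copies of Soft-GSEMO obtain a
\[
\Bigl(1-O\bigl(\varepsilon+\sqrt{a_{\max}/C}+1/\sqrt n\bigr)\Bigr)(1-1/e)\text{-approximation}
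\]
in expected total time $O(n/\varepsilon)$. The hidden constants do not depend on $\alpha$ or on the distributions.
\end{theorem}

\begin{proof}
We may assume $\varepsilon+12\sqrt r\le1/4$ and $n\ge25$, since otherwise the empty set satisfies the claim. Take $y$ from Lemma~\ref{lem:tilt} and round it up to the next multiple $y'$ of $\varepsilon C$. Then $y'\le3C/4$, so some copy uses $y'$.

For this copy, $B=C-y'\ge C/4$ and $\eta\le\max\{8r,1/n\}\le1/25$. Moreover,
\[
c_{y'}(\OPT)\le c_y(\OPT)\le B+\varepsilon C+3R\le(1+4\varepsilon+48\sqrt r)B .
\]
By Theorem~\ref{thm:linear} and Lemma~\ref{lem:budget}, the copy reaches the stated ratio after $O(n)$ of its own iterations in expectation. There are $O(1/\varepsilon)$ copies.
\end{proof}

\section{Conclusions}

For monotone submodular functions under a chance constraint with small weights, Pareto optimization reaches the asymptotically optimal ratio $1-1/e$. With uniform parent selection, population growth can delay even a constant ratio for time $e^{\Omega(n/\log n)}$. With soft window selection, a linear expected number of fitness evaluations suffices.

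Our results are asymptotic, and the constant in the error term $272\sqrt\eta$ is large. We have not run experiments, so the practical value of the soft window remains to be tested. It is also open whether a similar selection rule can handle elements whose weight is a constant fraction of the constraint bound.

\end{document}
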